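# Forward and Backward Learning of Evolving Tasks with Unknown Changes

Claude

*Autonomous unpublished manuscript*

## Abstract

Classification tasks that evolve over time can share samples, and the benefit depends on how much each task differs from the one before. Incremental minimax risk classifiers (IMRCs) obtain this benefit through Kalman filtering and smoothing, which require the expected quadratic change at every step. However, each change occurs only once, so these values cannot be estimated consistently. This paper determines, up to universal constants, the factor of effective sample size that is lost when they are unknown and arbitrary. For forward learning the factor is constant. With $b$ backward steps it has order $\log b$, which is also the most that those steps can gain. If the changes are Gaussian, it drops to $\log\log b$, even though their variances remain arbitrary. One efficient method attains all these factors, and we prove matching lower bounds.

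## 1 Introduction

Tasks that arrive over time seldom evolve at a steady pace. In spam detection, for instance, calm periods alternate with abrupt shifts, and a learner has to decide at each step how many neighboring tasks to trust. Álvarez, Mazuelas, and Lozano [1, 2] model evolving tasks by independent zero-mean changes. Their IMRCs transfer information from preceding tasks (forward learning) and from $b$ succeeding tasks (backward learning), and they quantify the resulting effective sample size (ESS). Their guarantees treat the expected quadratic change $d_j^2$ at each step $j$ as given. We ask how much of this ESS survives when the $d_j$ are unknown and arbitrary, and whether the answer depends on the direction of transfer.

Techniques developed for online tracking address the forward direction. Classical adaptive filters estimate variances that are constant over time [3]. Recent methods compete with constant step sizes [4], or learn the gains online and compare them numerically with the Kalman filter [5]. Under arbitrary drift, window selection loses an iterated logarithm at each task [6]. Methods based on local averages or restarts pay at least a logarithm of the horizon for each constant piece of their comparator [7, 8, 9]. These bounds do not give a constant ratio to a Kalman filter that knows every $d_j$.

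Techniques developed for offline denoising also use later observations. For piecewise constant signals, a logarithmic factor per piece is sufficient and in general necessary [10, 11, 12]. The closest result to ours is by Gao, Han, and Zhang [12], who reduce this factor to an iterated logarithm for monotone signals. Evolving tasks are far from monotone. We show that the randomness of the changes can take the place of monotonicity.

This paper determines the optimal factor of ESS lost to unknown changes:

| | Forward learning | $b$ backward steps, $b$ large |
|---|---|---|
| Arbitrary independent zero-mean changes | $\Theta(1)$ | $\Theta(\log b)$ |
| Gaussian changes with arbitrary variances | $\Theta(1)$ | $\Theta(\log\log b)$ |

The contributions are the following.

- We give a forward recursion whose total mean squared error (MSE) is within a constant factor of every schedule of gains, on every sequence of tasks (Theorem 1).
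- We extend it to $b$ backward steps. If the standardized changes have densities bounded by an unknown $L$, it loses a factor of order $\log(2+\min\{b,L\log(2+b)\})$ (Theorem 2).
- We show that $b$ backward steps gain at most a factor of order $\log(2+b)$, even when the $d_j$ are known (Theorem 3).
- We prove that the factor in Theorem 2 is optimal for every $b$, $L$, and number of tasks (Theorem 4).

**Notations.** The norm $\|\cdot\|$ is Euclidean, intervals are sets of consecutive integers, and $\log$ is the natural logarithm. The letters $c$ and $C$ stand for positive universal constants that may vary between occurrences. We set $1/0=\infty$ and $1/\infty=0$.

## 2 Preliminaries

This section defines the price of unknown changes and recalls how estimates of mean vectors yield classification rules.

### 2.1 Problem formulation

There are $k$ tasks with possibly random distributions $\mathrm p_1,\dots,\mathrm p_k$ over instance-label pairs. Given the tasks, the sample sets $D_1,\dots,D_k$ are independent, and $D_j$ consists of $n$ independent samples from $\mathrm p_j$. IMRCs estimate the mean of a feature mapping $\Phi$ one component at a time. We therefore fix a component $\phi$, and write $\theta_j=\mathbb E_{\mathrm p_j}\phi$ for its mean and $\tau_j$ for its average over $D_j$.

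We assume that $\mathbb E_{\mathrm p_j}e^{t(\phi-\theta_j)}\le e^{t^2\sigma^2/2}$ for all $t$ and a known $\sigma$, as holds if $|\phi|\le\sigma$. We put $s=\sigma^2/n$.

The tasks are *evolving* if the changes $w_j=\theta_j-\theta_{j-1}$, $j\ge2$, are independent with mean zero and finite variances $d_j^2$. For bounded features this follows from the evolving task assumption of [1]. For $1\le L<\infty$, the changes are *$L$-diffuse* if each $w_j$ with $d_j>0$ has a density bounded by $L/d_j$. Gaussian, uniform, and Laplace changes are $1$-diffuse. The value $L=\infty$ means no restriction.

When the $d_j$ are known and tasks $1,\dots,e$ have arrived, the ESSs of [1] are given by $n_1^{\rightharpoonup}=n_e^{\leftharpoondown e}=n$ and

$$
n_j^{\rightharpoonup}=n+\Big(\frac1{n_{j-1}^{\rightharpoonup}}+\frac{d_j^2}{\sigma^2}\Big)^{-1},\qquad
n_j^{\leftharpoondown e}=n+\Big(\frac1{n_{j+1}^{\leftharpoondown e}}+\frac{d_{j+1}^2}{\sigma^2}\Big)^{-1},\qquad
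n_j^{\rightleftharpoons e}=n_j^{\rightharpoonup}+n_j^{\leftharpoondown e}-n. \tag{1}
$$

If $\phi$ has variance $\sigma^2$, then $\sigma^2/n_j^{\rightleftharpoons e}$ is the MSE of the Kalman smoother. This is the smallest MSE of a linear unbiased estimator of $\theta_j$ from $\tau_1,\dots,\tau_e$ [1, 13]. Our benchmark for $0\le b\le k-1$ backward steps is

$$
S_b=\sum_{j=1}^k\frac{\sigma^2}{n_j^{\rightleftharpoons\min\{j+b,k\}}},
$$

so that $k\sigma^2/S_b$ is the harmonic mean of the ESSs.

A *method with $b$ backward steps* computes $\hat\theta_j$ from $D_1,\dots,D_{\min\{j+b,k\}}$, without access to the $d_j$. The *price of unknown changes* is

$$
\rho(b,L)=\inf_{\text{methods}}\ \sup_{\text{tasks}}\ \frac{\sum_{j=1}^k\mathbb E(\hat\theta_j-\theta_j)^2}{S_b},
$$

where the supremum runs over features and evolving tasks as above with $L$-diffuse changes. The dependence on $k$ and $n$ is left implicit.

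The implementation in [1] replaces $d_j^2$ by local averages of $(\tau_j-\tau_{j-1})^2$. For a feature of variance $\sigma^2$, this square has mean $d_j^2+2s$, and inserting values of at least $2s$ in (1) gives ESSs of at most $2n$. The methods below do not estimate the $d_j$.

### 2.2 Minimax risk classifiers

Let $\boldsymbol\theta_j=\mathbb E_{\mathrm p_j}\Phi$ and

$$
\varphi(\boldsymbol\mu)=\sup_{x,\mathcal Y'}\frac{\sum_{y\in\mathcal Y'}\Phi(x,y)^{\mathrm T}\boldsymbol\mu-1}{|\mathcal Y'|},
$$

where $\mathcal Y'$ ranges over nonempty sets of labels. The smallest minimax risk of task $j$ is $R_j^\infty=\min_{\boldsymbol\mu}\{1-\boldsymbol\theta_j^{\mathrm T}\boldsymbol\mu+\varphi(\boldsymbol\mu)\}$ [1, 14]. For each $\boldsymbol\mu$, the definition of $\varphi$ provides a randomized rule with $\mathrm h(y|x)\ge\Phi(x,y)^{\mathrm T}\boldsymbol\mu-\varphi(\boldsymbol\mu)$. Its error probability $\ell(\mathrm h,\mathrm p_j)$ is at most $1-\boldsymbol\theta_j^{\mathrm T}\boldsymbol\mu+\varphi(\boldsymbol\mu)$.

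Suppose each $R_j^\infty$ is attained in the ball $\|\boldsymbol\mu\|\le\Gamma$. Minimizing over this ball with an estimate $\hat{\boldsymbol\theta}_j$ in place of $\boldsymbol\theta_j$ perturbs the objective by at most $\Gamma\|\hat{\boldsymbol\theta}_j-\boldsymbol\theta_j\|$. The resulting rules therefore satisfy

$$
\frac1k\sum_{j=1}^k\mathbb E\{\ell(\hat{\mathrm h}_j,\mathrm p_j)-R_j^\infty\}\le2\Gamma\Big(\frac1k\sum_{j=1}^k\mathbb E\|\hat{\boldsymbol\theta}_j-\boldsymbol\theta_j\|^2\Big)^{1/2}. \tag{2}
$$

The upper bounds below, summed over the components of $\Phi$, give classification guarantees through (2).

## 3 Forward learning with unknown changes

This section describes a forward recursion that needs no information about the changes, and compares it with all schedules of gains.

### 3.1 Forward learning

Let $n\ge3$. Take three disjoint subsamples of size $\lfloor n/3\rfloor$ from $D_j$, with averages $\tau_j^{(1)},\tau_j^{(2)},\tau_j^{(3)}$. The first is needed only for backward learning.

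For each *level* $l\ge0$ with $2^l\le j$, let $f_{j,l}$ be the average of $\tau^{(2)}$ over tasks $(i-1)2^l+1,\dots,i2^l$, where $i=\lfloor j/2^l\rfloor$. These are the candidate estimates of $\theta_j$.

The levels receive a Markov prior that starts at $l_1=0$. Let $2^{\nu(j)}$ be the largest power of two dividing $j$.

- If $l_{j-1}>\nu(j)$, then $l_j=l_{j-1}$.
- Otherwise $l_j=\max\{\nu(j)-Z,0\}$, where $Z$ counts the tails before the first head in fresh tosses of a fair coin.

This is the prior on dyadic partitions used in context-tree and partition-tree weighting [15, 16]. With $P_j$ its transition probabilities and $\omega_1(0)=1$, the method computes normalized weights and estimates

$$
\omega_j(l)\propto e^{-(\tau_j^{(3)}-f_{j,l})^2/(20s)}\sum_{l'}\omega_{j-1}(l')P_j(l',l),\qquad
\hat\theta_j=\sum_l\omega_j(l)f_{j,l}. \tag{3}
$$

### 3.2 Performance guarantees with forward learning

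Any real gains $K_2,\dots,K_k$ define a filter by $F_1=\tau_1$ and $F_j=F_{j-1}+K_j(\tau_j-F_{j-1})$. For fixed tasks and a feature of variance $\sigma^2$, its mean and variance are $\bar F_1=\theta_1$, $v_1=s$, and

$$
\bar F_j=\bar F_{j-1}+K_j(\theta_j-\bar F_{j-1}),\qquad v_j=(1-K_j)^2v_{j-1}+K_j^2s.
$$

**Theorem 1.** For every $k$ and every fixed sequence of tasks, the estimates (3) satisfy

$$
\sum_{j=1}^k\mathbb E(\hat\theta_j-\theta_j)^2\le C\inf_{K_2,\dots,K_k}\sum_{j=1}^k\big\{(\bar F_j-\theta_j)^2+v_j\big\}.
$$

In particular, their total MSE is at most $CS_0$ for all evolving tasks.

*Proof.* See Appendix B. ∎

The comparator has $k-1$ free parameters that may be tuned to the true means, yet the bound has no logarithmic factor and no additive term. The reason is that the ESS of any filter grows by at most $n$ per task. Each doubling of its ESS thus costs the filter a total MSE of order $s$, which pays for the few coin tosses needed to follow it. Moreover, each dyadic interval inherits an average of the preceding tasks, so (3) avoids the logarithmic cost of restarting.

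## 4 Forward and backward learning with unknown changes

This section adds backward steps to (3), bounds the ESS that the method loses, and compares this loss with what backward steps can gain.

### 4.1 Forward and backward learning

Divide the tasks into consecutive blocks $G_1,\dots,G_T$ of length $B=b+1$, the last possibly shorter. We run the method of Section 3.1 with blocks in place of tasks, so that candidates become vectors indexed by the current block. For $l\ge1$, the candidate for block $t$ is constant and equal to the average of $\tau^{(2)}$ over the tasks in blocks $(i-1)2^l+1,\dots,i2^l$, where $i=\lfloor t/2^l\rfloor$.

Level $0$ now contains a family of piecewise constant candidates. To define it, number the tasks of the block from $1$, and put $H=\lceil\log_2B\rceil$ and $\lambda=\sqrt{40sH}$. A *cut* is a position between two consecutive tasks of the block. A *cell* is an interval $Q=((i-1)h,ih]$ with $h\in\{2,4,\dots,2^H\}$ that meets the block.

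For $R\in\{1,2,4,\dots,2^H\}$, let $Q^R$ be $Q$ extended by $Rh$ positions on each side. We use two unit vectors supported in $Q^R$:

- the Haar vector $\psi_Q$, equal to $-h^{-1/2}$ on the left half of $Q$ and $h^{-1/2}$ on the right half;
- the wide contrast $\chi_Q$, equal to $-(2Rh)^{-1/2}$ on the left extension and $(2Rh)^{-1/2}$ on the right extension.

A cell is *marked* if $Q^R$ leaves the block, or if

$$
\max\big\{|\langle\psi_Q,\tau^{(1)}\rangle|,\ |\langle\chi_Q,\tau^{(1)}\rangle|\big\}>\lambda.
$$

Let $\mathcal C_R$ be the set of cuts at the ends and midpoints of marked cells.

At a block of level $0$, the prior draws $R$ uniformly and keeps each cut of $\mathcal C_R$ independently with probability $1/(2RH)$. The candidate averages $\tau^{(2)}$ between consecutive kept cuts. For $b=0$ there are no cuts, and the only such candidate is $\tau^{(2)}$.

As in (3), the weight of each candidate $f$ is multiplied by $\exp(-\|\tau^{(3)}-f\|^2/(20s))$, with the norm taken over the current block. The estimate for the block is the weighted mean of its candidates.

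### 4.2 Implementation

Between blocks, the method stores only a weight and two sums for each level. Within a block, the weights at level $0$ factor over the pieces. Their sum and the weighted mean can thus be computed by dynamic programming in $O(B^2)$ operations for each $R$, as for product partition models [17].

Once the sample averages are formed, each feature requires $O(B\log(2B)+\log k)$ operations per task and $O(B+\log k)$ stored numbers. The method does not use $L$, and it does not need to know $k$ in advance.

### 4.3 Performance guarantees with forward and backward learning

**Theorem 2.** Let $n\ge3$, $0\le b\le k-1$, and $1\le L\le\infty$. For all evolving tasks with $L$-diffuse changes, the method of Section 4.1 satisfies

$$
\sum_{j=1}^k\mathbb E(\hat\theta_j-\theta_j)^2\le C\,\Lambda(b,L)\,S_b,\qquad
\Lambda(b,L)=\log\big(2+\min\{b,\ L\log(2+b)\}\big).
$$

*Proof.* See Appendix D. ∎

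A factor $\log b$ arises when nearby changes cancel and leave a short excursion that has to be located among $b$ positions. Diffuse changes rarely cancel so precisely. A group of them that is too weak to detect locally still leaves a net shift, and the wide contrast detects that shift by averaging over many tasks. For fixed $L$, the candidate cuts then outnumber the necessary ones only by a power of $\log b$, so selecting each cut costs $\log\log b$.

The next result shows how much is at stake in backward learning.

**Theorem 3.** For all $d_2,\dots,d_k$ and $0\le b\le k-1$,

$$
S_b\le S_0\le\big(14+4\log(2b+2)\big)S_b.
$$

*Proof.* See Appendix E. ∎

The order $\log b$ is attained when a large change occurs every $b+1$ tasks and no other changes occur. For Gaussian changes, Theorem 2 preserves any such gain up to a factor of order $\log\log b$.

## 5 Lower bounds

This section shows that no method improves on Theorem 2, even one that uses all $k$ sample sets for every task.

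**Theorem 4.** Let $2\le b\le k-1$ and $1\le L\le\infty$. For any estimators based on $D_1,\dots,D_k$, there are evolving tasks with $L$-diffuse changes and a Gaussian feature of variance $\sigma^2$ such that

$$
\sum_{j=1}^k\mathbb E(\hat\theta_j-\theta_j)^2\ge c\,\Lambda(b,L)\,S_b. \tag{4}
$$

For $L=1$, the changes can be taken to be Gaussian. For $L=\infty$, the tasks can be chosen so that the total MSE is also at least $cS_0$.

If $n\ge2(k/(b+1))^2\log b$, then (4) also holds for some tasks with feature $\phi=y\in\{-1,1\}$ and $L$-diffuse changes, whose differences $\mathrm p_j-\mathrm p_{j-1}$ are independent with mean zero.

*Proof.* See Appendix F. ∎

The last statement places the lower bound within the exact model of [1]. The statement for $L=\infty$ shows that the whole gain of backward learning can depend on knowing the $d_j$: on these tasks, the estimators improve on forward IMRCs by at most a constant factor.

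For $b\le1$, consider identical Gaussian tasks whose common mean has a Gaussian prior. As the prior variance grows, the Bayes risk tends to $S_b$, so $\rho(b,L)\ge1$. Together with Theorems 2 and 4, this gives

$$
c\,\Lambda(b,L)\le\rho(b,L)\le C\,\Lambda(b,L)\qquad\text{for all } n\ge3,\ \ 0\le b\le k-1,\ \ 1\le L\le\infty.
$$

The same conclusion holds for a random walk observed once per step in Gaussian noise of known variance. Indeed, a draw from $N(\theta_j,s)$ can be turned by randomization into three independent draws from $N(\theta_j,3s)$.

## 6 Conclusion

Knowing the expected quadratic changes is worth only a constant factor in forward learning. With $b$ backward steps it is worth a factor of order $\log b$ in general, and $\log\log b$ for Gaussian changes. These results assume equal sample sizes and a known noise bound. They concern the total MSE of the mean vectors, so the upper bounds transfer to classification through (2), while the lower bounds are not claimed for error probabilities. The constants have not been optimized: the proof of Theorem 1 gives $C=4000$, and the best value remains open.

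## Appendix A. Weighted estimates and dyadic partitions

In all the appendices we rescale the feature so that $s=1$. Since $\lfloor n/3\rfloor\ge n/5$, the errors $\xi=\tau_j^{(i)}-\theta_j$ are, given the tasks, independent and centered with $\mathbb Ee^{t\xi}\le e^{5t^2/2}$. In particular, their variances are at most $5$.

The first lemma is a sequential form of a standard inequality for tempered posteriors [18].

**Lemma 1.** Condition on the tasks and the first two subsamples. Let $\bar f\in\mathbb R^k$ be formed by a sequence of candidates, one per block, with prior probability $\bar\pi$. Then

$$
\mathbb E\|\hat\theta-\theta\|^2\le2\|\bar f-\theta\|^2+40\log(1/\bar\pi).
$$

*Proof.* In block $t$, put $\xi=\tau^{(3)}-\theta$ and $X_f=(\|f-\theta\|^2-2\langle\xi,f-\theta\rangle)/20$. Let $q_t(f)$ be the weights before the update, which are independent of $\xi$. The updated weights are $\omega_t(f)=q_t(f)e^{-X_f}/Z_t$, where $Z_t=\sum_fq_t(f)e^{-X_f}$. By Jensen's inequality,

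$$
\frac1{40}\sum_f\omega_t(f)\|f-\theta\|^2\le\log\sum_fq_t(f)e^{\|f-\theta\|^2/40-X_f}-\log Z_t.
$$

The sub-Gaussian bound gives $\mathbb Ee^{-X_f}\le e^{-\|f-\theta\|^2/40}$, so the first logarithm has nonpositive expectation. By convexity, the sum on the left is at least the squared error of $\hat\theta$ on the block.

Finally, $\prod_tZ_t$ is the prior mean of $\exp(-\sum_tX_{f_t})$, and hence is at least $\bar\pi\exp(-\sum_tX_{\bar f_t})$. Thus $-\sum_t\mathbb E\log Z_t\le\log(1/\bar\pi)+\|\bar f-\theta\|^2/20$. ∎

A *dyadic interval* is a set $J=[ih,(i+1)h)$ with $h=2^l$, $i\ge1$, and $ih\le T$. Its level is $l$, and it is a *root* if $i=1$. Put

$$
J^+=((i-1)h,(i+1)h)\cap[1,T].
$$

This set consists of the blocks of $J$ and those averaged by its level-$l$ candidate.

Let $a_1,\dots,a_T$ be positive, with $a_1=1$ and $a_{t+1}\le a_t+1$. Call $J$ *busy* if $h\ge2$ and $a_t<4h$ for some $t\in J^+$. Starting from the roots, halve every busy interval repeatedly, discarding halves that start after $T$. All intervals encountered are *nodes*, and the unsplit ones are *leaves*. The leaves are disjoint and cover $[1,T]$.

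**Lemma 2.** Let $W$ be the number of nodes.

(a) $W\le97\sum_t1/a_t$.

(b) The sequence that assigns to each $t$ the level of its leaf has prior probability at least $2^{-W}$.

(c) Each $t$ belongs to $J^+$ for at most three leaves $J$.

*Proof.* (a) Fix a power of two $h\in[2,T]$, and let $E_h=\{t\le T:a_t<8h\}$. This set contains $[1,h]$. If $[ih,(i+1)h)$ is busy, the growth condition shows that $E_h$ also contains $[(i+1)h,(i+2)h)$, provided the latter ends by $T$. This proviso fails for at most two values of $i$.

Hence at most $|E_h|/h+1\le2|E_h|/h$ intervals of length $h$ are busy. Summing over powers of two, the number of busy intervals is at most $\sum_t\sum_{h>a_t/8}2/h\le32\sum_t1/a_t$.

Every root other than $\{1\}$ is busy, since $1\in J^+$. So every node other than $\{1\}$ is busy or a half of a busy interval, and $W\le1+96\sum_t1/a_t$. As $a_1=1$, this proves (a).

(b) If $t$ does not start a leaf, the current level exceeds $\nu(t)$ and the chain stays there. Suppose $t\ge2$ starts a leaf of level $l$. This leaf and the preceding one have lengths dividing $t$. The chain therefore makes a new draw, which equals $l$ with probability at least $2^{-(\nu(t)-l+1)}$. Exactly $\nu(t)-l+1$ nodes start at $t$, and multiplying proves (b).

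(c) One leaf contains $t$. Any other leaf $J$ with $t\in J^+$ satisfies $0<\min J-t<|J|$, so these leaves have strictly increasing lengths from left to right. Let the first have length $h$.

This leaf is not a root, so its parent is busy. Thus some $u\le T$ with $|u-t|<4h$ has $a_u<8h$. Then $u'=\max\{u,t\}$ satisfies $a_{u'}<12h$. If another of these leaves $J'$ had length at least $4h$, then $u'\in J'^+$ and $J'$ would be busy. Only the lengths $h$ and $2h$ remain. ∎

## Appendix B. Proof of Theorem 1

Fix the gains and put $e_j=\bar F_j-\theta_j$. Minimizing over $K_j$ gives $v_j\ge v_{j-1}/(1+v_{j-1})$. Hence Lemma 2 applies with $T=k$ and $a_j=1/v_j$. Let $\bar f$ follow the levels of the leaves. A leaf of length one contributes at most $5$ to $\mathbb E\|\bar f-\theta\|^2$.

Consider a leaf $J$ of length $h\ge2$, and put $E_J=\sum_{j\in J^+}e_j^2$. On $J^+$ we have $K_j^2\le v_j\le1/(4h)$, so $|K_j|\le1/2$. Also,

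$$
v_j-v_{j-1}\ge K_j^2-2K_jv_{j-1}\ge K_j^2/2-2v_{j-1}^2.
$$

Summing over $J^+$ without its first element, and using $|J^+|\le2h$, gives $\sum K_j^2\le1/h$ over that range.

The identity $(1-K_j)(\bar F_j-\bar F_{j-1})=-K_je_j$ gives $|\bar F_j-\bar F_{j-1}|\le2|K_je_j|$. Let $z$ be the first value of $\bar F$ on $J^+$. By Cauchy–Schwarz, $(\bar F_j-z)^2\le4E_J/h$ on $J^+$, and therefore

$$
\sum_{j\in J^+}(\theta_j-z)^2\le2E_J+2\cdot2h\cdot\frac{4E_J}h=18E_J.
$$

The candidate on $J$ averages $h$ tasks of $J^+$. Let $\bar\theta$ be the average of their means. The expected squared error of this candidate on $J\cap[1,k]$ is at most

$$
5+2h(\bar\theta-z)^2+2\sum_{j\in J^+}(\theta_j-z)^2\le5+72E_J.
$$

Lemmas 1 and 2 now give

$$
\mathbb E\|\hat\theta-\theta\|^2\le(10+40\log2)W+432\sum_je_j^2\le4000\sum_j(v_j+e_j^2).
$$

For evolving tasks, apply this conditionally on the tasks with the Kalman gains $K_j=n/n_j^{\rightharpoonup}$. For these gains, $\sum_j(v_j+\mathbb Ee_j^2)=S_0$. ∎

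## Appendix C. Two lower bounds on the benchmark

Write $A_j=n_j^{\rightharpoonup}/n$ and $N_j=n_j^{\rightleftharpoons\min\{j+b,k\}}/n$. By (1),

$$
A_j=1+(1/A_{j-1}+d_j^2)^{-1},\qquad A_j\le N_j\le\min\{A_j+b,\ k\}.
$$

Hence $S_b=\sum_j1/N_j\ge1$. Monotonicity of the recursions also shows that $S_b$ is nonincreasing in $b$.

Set $d_1=\infty$. Let $V_{u,t}$ be the sum of $d_j^2$ over the blocks $G_{u+1},\dots,G_t$, and define

$$
a_t=\min_{0\le u<t}\Big\{t-u+\frac1{BV_{u,t}}\Big\}. \tag{5}
$$

Then $a_1=1$ and $1\le a_{t+1}\le a_t+1$.

**Lemma 3.** The sequence (5) satisfies $\sum_t1/a_t\le5S_b$.

*Proof.* The map $x\mapsto(1/x+d^2)^{-1}$ is increasing and $1$-Lipschitz. Starting from $A_{i+1}\le1+1/d_{i+1}^2$, induction on $j$ gives

$$
A_j\le j-i+\frac1{d_{i+1}^2+\dots+d_j^2}\qquad(0\le i<j).
$$

For $j\in G_{t+1}$, take $i=uB$ with $u$ attaining (5). Then $N_j\le A_j+b\le B(a_t+2)\le3Ba_t$. For $t\le T-2$ the block $G_{t+1}$ is complete, so it contributes at least $1/(3a_t)$ to $S_b$. Thus $\sum_t1/a_t\le3S_b+2\le5S_b$. ∎

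For an interval $I$ of tasks, let $\bar\theta_I$ be the average of $\theta$ on $I$, and put $\kappa(I)=\mathbb E\sum_{j\in I}(\theta_j-\bar\theta_I)^2$.

**Lemma 4.** There is a nonrandom partition of $[1,k]$ into at most $4S_b$ intervals, each with $\kappa(I)\le1$.

*Proof.* We first show that every partition into intervals satisfies

$$
S_{k-1}\ge1+\sum_I\frac{\kappa(I)}{1+\kappa(I)}. \tag{6}
$$

By continuity we may assume that all $d_j>0$. Let $\Delta$ be the path Laplacian with quadratic form $\sum_{j\ge2}(f_j-f_{j-1})^2/d_j^2$. The reciprocal of the $j$-th diagonal entry of $(\mathrm{Id}+\Delta)^{-1}$ is $\min\{f^{\mathrm T}(\mathrm{Id}+\Delta)f:f_j=1\}$. Eliminating coordinates from both ends reproduces (1), so this minimum is $n_j^{\rightleftharpoons k}/n$. Hence $S_{k-1}=\operatorname{tr}(\mathrm{Id}+\Delta)^{-1}$.

Deleting an edge increases this trace by at most one. Indeed, for a symmetric matrix $P\succeq\mathrm{Id}$ and a vector $u$,

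$$
\operatorname{tr}P^{-1}-\operatorname{tr}(P+uu^{\mathrm T})^{-1}=\frac{u^{\mathrm T}P^{-2}u}{1+u^{\mathrm T}P^{-1}u}\le1.
$$

Deleting the edges between the intervals gives $S_{k-1}\ge1+\sum_I\{\operatorname{tr}(\mathrm{Id}+\Delta_I)^{-1}-1\}$, where $\Delta_I$ is the Laplacian of $I$.

The covariance matrix of $(\theta_j-\bar\theta_I)_{j\in I}$ is the pseudoinverse of $\Delta_I$. Its nonzero eigenvalues $\mu_i$ sum to $\kappa(I)$. Therefore

$$
\operatorname{tr}(\mathrm{Id}+\Delta_I)^{-1}-1=\sum_i\frac{\mu_i}{1+\mu_i}\ge\frac{\kappa(I)}{1+\kappa(I)},
$$

which proves (6).

Singletons have $\kappa=0$, so we can choose a partition with all $\kappa(I)\le1$ and the smallest number $q$ of intervals. The union of any two adjacent intervals then has $\kappa>1$. Merging them in pairs and applying (6) gives $S_b\ge S_{k-1}\ge1+\lfloor q/2\rfloor/2\ge q/4$. ∎

## Appendix D. Proof of Theorem 2

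We use the following result [19, Theorem 1.2]. If independent real random variables $U_i$ have densities bounded by $L$ and $\sum_it_i^2=1$, then $\sum_it_iU_i$ has a density bounded by $\sqrt2L$.

**Lemma 5.** Suppose a block has a nonrandom partition into $q$ intervals with $\kappa(I)\le1$. One can choose a level-$0$ candidate $\bar f$, with prior probability $\bar\pi$ given the level, such that on this block

$$
\mathbb E\|\bar f-\theta\|^2\le Cq,\qquad\mathbb E\log(1/\bar\pi)\le Cq\,\Lambda(b,L).
$$

*Proof.* The case $b=0$ is immediate, so let $b\ge1$. Let $R$ be the smallest power of two that is at least $\min\{L^2H^6,2^H\}$. Since $H\le b$ and $H\le C\log(2+b)$,

$$
\log(2RH)\le C\Lambda(b,L). \tag{7}
$$

Let $g$ equal $\bar\theta_I$ on each interval $I$ of the partition, so that $\mathbb E\|\theta-g\|^2\le q$. For cells with $Q^R$ inside the block, put

$$
\beta_Q=\langle\psi_Q,\theta\rangle,\qquad\gamma_Q=\langle\chi_Q,\theta\rangle,\qquad z_Q=\max\{|\beta_Q|,|\gamma_Q|\}.
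$$

*Step 1: there are few candidate cuts.* At most $(q+1)(2R+1)H\le6qRH$ cells have an extension $Q^R$ that is not contained in one interval of the partition. For the other cells, $\psi_Q$ and $\chi_Q$ are orthonormal and orthogonal to $g$. Each task lies in at most $3RH$ extensions, so these cells satisfy $\sum z_Q^2\le3RH\|\theta-g\|^2$. Since $\lambda^2=40H$, the expected number of them with $z_Q>\lambda/2$ is at most $qR$.

A remaining cell is marked only if one of its two noise terms exceeds $\lambda/2$ in absolute value. This has probability at most $4e^{-H}$, and there are fewer than $2^H$ cells. Each marked cell gives at most three cuts, so

$$
\mathbb E|\mathcal C_R|\le3(6qRH+qR+4)\le33qRH. \tag{8}
$$

*Step 2: the candidate cuts suffice.* Let $\Pi$ be the orthogonal projection onto vectors that jump only at cuts in $\mathcal C_R$. We claim that

$$
\mathbb E\|\theta-\Pi\theta\|^2\le Cq. \tag{9}
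$$

If $R=2^H$, every cell is marked and $\Pi$ is the identity. So assume $R\ge L^2H^6$.

Extend $\theta$ by zero to $[1,2^H]$ and expand it in the Haar basis. After the terms of unmarked cells are removed, its restriction to the block is in the range of $\Pi$. Hence

$$
\|\theta-\Pi\theta\|^2\le\sum_{Q\text{ unmarked}}\beta_Q^2.
$$

By Bessel's inequality, cells inside one interval of the partition contribute at most $\|\theta-g\|^2$. There are at most $qH$ other cells. It thus suffices to prove $\mathbb E[\beta_Q^2;\,Q\text{ unmarked}]\le C/H$ whenever $Q^R$ is inside the block.

If $z_Q>2\lambda$, then, given the tasks, $Q$ is unmarked with probability at most $e^{-z_Q^2/40}$. This case contributes at most

$$
\sup_{z>2\lambda}z^2e^{-z^2/40}=160He^{-4H}\le C/H.
$$

For the case $z_Q\le2\lambda$, let $h=|Q|$ and $\alpha=h\sum d_j^2$, with the sum over all tasks of $Q$ but the first. The variable $\beta_Q$ is a linear combination of these changes, with coefficients at most $\sqrt h/2$ in absolute value. Thus $\mathbb E\beta_Q^2\le\alpha/4$, and we may assume $\alpha>0$.

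The variable $\gamma_Q$ is also a linear combination of changes, and those in $Q$ all have coefficient $\sqrt{Rh/2}$. Its variance is therefore at least $R\alpha/2$. The cited result, applied to the variables $w_j/d_j$, bounds its density by $2L/\sqrt{R\alpha}$. Consequently,

$$
\mathbb E[\beta_Q^2;\,z_Q\le2\lambda]\le\min\Big\{\frac\alpha4,\ 4\lambda^2\cdot\frac{8\lambda L}{\sqrt{R\alpha}}\Big\}\le7\lambda^2\Big(\frac{L^2}R\Big)^{1/3}\le\frac{280}H,
$$

where the second step uses $\min\{x,y\}\le x^{1/3}y^{2/3}$. This proves (9).

*Step 3: choice of the candidate.* For each of the $q-1$ boundaries of the partition, keep the nearest cut of $\mathcal C_R$ at or to its left, and the nearest at or to its right, when they exist. Fewer than $2q$ cuts are kept, and $\Pi g$ jumps only at kept cuts.

Let $\bar f$ be the corresponding candidate. Given the tasks, its cuts are independent of $\tau^{(2)}$. By (9),

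$$
\mathbb E\|\bar f-\theta\|^2\le\mathbb E\|\theta-\Pi g\|^2+10q\le2\mathbb E\|\theta-\Pi\theta\|^2+12q\le Cq.
$$

Since $-\log(1-\varepsilon)\le2\varepsilon$ for $\varepsilon\le1/2$,

$$
\log(1/\bar\pi)\le\log(H+1)+2q\log(2RH)+\frac{|\mathcal C_R|}{RH}.
$$

Now (7) and (8) give the second bound. ∎

*Proof of Theorem 2.* Apply Lemma 2 to the nonrandom sequence (5). By Lemma 3, $W\le485S_b$. We construct $\bar f$ on each leaf.

On a leaf $J=[ih,(i+1)h)$ with $h\ge2$, use the candidate of its level. Taking $t=\max J^+$ and $u=(i-1)h$ in (5) gives $4h\le a_t\le2h+1/(BV_{u,t})$. So any two tasks in the blocks of $J^+$ satisfy

$$
\mathbb E(\theta_j-\theta_{j'})^2\le V_{u,t}\le\frac1{2hB}.
$$

The candidate averages at least $hB/2$ of these tasks and is used for at most $hB$ of them. Its expected squared error on the leaf is thus at most $1/2+10$.

On a leaf consisting of one block, apply Lemma 5 to the restriction of the partition in Lemma 4. These restrictions have at most $4S_b+W$ intervals in total.

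Altogether $\mathbb E\|\bar f-\theta\|^2\le CS_b$. By Lemmas 2(b) and 5, the prior probability of the whole sequence satisfies

$$
\mathbb E\log(1/\bar\pi)\le W\log2+C\Lambda(b,L)(4S_b+W).
$$

Since $\Lambda(b,L)\ge\log2$, Lemma 1 completes the proof. ∎

## Appendix E. Proof of Theorem 3

The first inequality follows from $A_j\le N_j$. For the second, tasks with $A_j>B$ have $N_j\le2A_j$, so they contribute at most $2S_b$ to $S_0=\sum_j1/A_j$.

Take an interval $I$ from Lemma 4, and number its tasks $1,\dots,h$. With unit noise variance, the average of its first $i$ sample means estimates $\theta_i$ with MSE $1/i+\varepsilon_i$, where $\varepsilon_i=\sum_{u=2}^id_u^2(u-1)^2/i^2$. Optimality of the Kalman filter gives $1/A_i\le1/i+\varepsilon_i$. Since $\sum_{i=u}^hi^{-2}\le1/(u-1)-1/h$,

$$
\sum_{i=1}^h\varepsilon_i\le\sum_{u=2}^hd_u^2\,\frac{(u-1)(h-u+1)}h=\kappa(I)\le1.
$$

If $A_i\le B$ and $i>2B$, then $1/A_i\le2\varepsilon_i$. Hence the tasks of $I$ with $A_i\le B$ contribute at most $\sum_{i\le2B}1/i+2\le3+\log(2B)$. Summing over at most $4S_b$ intervals proves the theorem. ∎

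## Appendix F. Proof of Theorem 4

We embed two known families of alternatives in random walks: steps of geometrically increasing length [12], and spikes at an unknown position [10].

Here let $T=\lfloor k/B\rfloor$, and regard $\theta_1$ as a change from $\theta_0=0$. For an integer $M\ge2$, put $x^2=(\log M)/24$. Independently in each of the $T$ complete blocks, we draw $l$ uniformly from $\{1,\dots,M\}$ and place two independent changes whose positions and variances are determined by $l$. All other changes are zero. Once the values of $l$ are fixed, the tasks are evolving.

**The benchmark.** Cutting at the changes and at block boundaries gives at most $3T+1\le4T$ intervals. Each has length at most $B$ and no internal changes. By (1), $N_j\ge|I|$ on such an interval $I$, and $A_j\ge i$ at its $i$-th task. For all values of the indices $l$, we therefore have

$$
S_b\le4T,\qquad S_0\le4T(1+\log B). \tag{10}
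$$

**A testing bound.** Suppose that mean sequences $\theta^0,\theta^1,\dots,\theta^M$ agree outside one block, and that

$$
\|\theta^l-\theta^0\|^2\le2x^2,\qquad\|\theta^l-\theta^{l'}\|^2\ge x^2/8\qquad(l,l'\ge1,\ l\ne l'). \tag{11}
$$

We show that every estimator has expected squared error at least $x^2/128$ on this block, on average over $l$.

The Kullback–Leibler divergence of the data law under $\theta^l$ from that under $\theta^0$ is at most $2\|\theta^l-\theta^0\|^2\le(\log M)/6$. Let $p$ be the average probability of correctly identifying $l$. By data processing and convexity, the binary divergence satisfies $\mathrm{kl}(p,1/M)\le(\log M)/6$.

However, $\mathrm{kl}(3/4,1/M)>(\log M)/6$. For $M=2$ the left side exceeds $0.13$, and for $M\ge3$ it exceeds $\frac34\log M-0.57$. Hence $p\le3/4$. Whenever the alternative nearest to an estimate on the block is wrong, the squared error is at least $x^2/32$. This proves the claim.

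**First construction.** Let $M=M_1=\lfloor\log_2b\rfloor+1$ and $h_l=2^{l-1}\le b$. Let $U,U'$ be independent, centered, and of unit variance, both Gaussian or both uniform. Place the change $xU$ at position $1$ of the block and $xU'/\sqrt{h_l}$ at position $h_l+1$. These changes are $1$-diffuse.

Put $Z=U+U'/\sqrt{h_l}$. Both laws have density at least $1/5$ on $[-1,1]$. So for every $l$, the pair $(U',Z)$ has density at least $1/25$ on $[1/2,1]\times[0,1]$.

Fix $(u',z)$ in this rectangle, together with all variables of the other blocks. The mean at the end of the block is then a number $\theta^*$ that does not depend on $l$. The $M$ sequences agree outside the block, and inside it

$$
\theta^l=\theta^*-xu'h_l^{-1/2}\,\mathbf 1_{[1,h_l]}.
$$

Take $\theta^0=\theta^*$ on the block. Then $\|\theta^l-\theta^0\|^2\le x^2$, and for $l<l'$,

$$
\|\theta^l-\theta^{l'}\|^2\ge x^2u'^2\,\frac{h_{l'}-h_l}{h_{l'}}\ge\frac{x^2}8.
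$$

Thus (11) holds. Integrating over the rectangle gives an expected squared error of at least $x^2/6400$ on each block.

**Second construction.** Let $M=M_2=\lfloor\min\{b,L\}\rfloor$, and suppose $M_2\ge2$. Let $U,U'$ be independent and uniform on $\{u:1-1/M\le|u|\le1\}$. Place $xU$ and $xU'$ at positions $l$ and $l+1$. These changes have density at most $M/(2x)$ and standard deviation at most $x$, so they are $L$-diffuse.

With probability $1/4$ we have $U>0>U'$, and then $|U+U'|\le1/M$. Fix such values and all variables of the other blocks. Relative to the mean before the block, $\theta^l$ equals $0$ before position $l$, $xU$ at position $l$, and $x(U+U')$ afterwards. Let $\theta^0$ equal $0$ on the first $M$ positions and $x(U+U')$ afterwards.

Then $\|\theta^l-\theta^0\|^2\le x^2(1+1/M)$. For $l<l'$, the sequences differ by at least $x/2$ at position $l$. Thus (11) holds, and each block has expected squared error at least $x^2/512$.

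**Combining the constructions.** In either construction, summing over blocks shows that some fixed values of the indices $l$ give total MSE at least $cT\log M$. Use the construction with the larger $M$, which for $L=1$ is the first. Since $\min\{b,L\log(2+b)\}\le2M_1M_2$, we have $\log M\ge c\Lambda(b,L)$. Now (10) proves (4). For $L=\infty$ we have $M=b$, and (10) also gives the bound $cS_0$.

**Binary features.** Use uniform variables in the first construction. Let the instance be constant and $\phi=y\in\{-1,1\}$, so that $\sigma=1$ before rescaling. The distribution $\mathrm p_j$ is an affine function of its mean, so the differences $\mathrm p_j-\mathrm p_{j-1}$ are independent with mean zero.

In the original units, all means, including those of $\theta^0$, have absolute value at most $2\sqrt3\,Tx/\sqrt n$. Since $M\le b$ and $n\ge2T^2\log b$, this is at most $1/2$. Two laws on $\{-1,1\}$ with means $u,u'\in[-1/2,1/2]$ have divergence at most $(u-u')^2/(1-u'^2)\le2(u-u')^2$. The testing bound and the rest of the proof therefore apply unchanged. ∎
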